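# Rate-Distortion Limits of Quantizers with Nonlinear Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual rate-distortion formula for a ΔΣ modulator rests on a linear feedback filter, a white rounding error, and the neglect of overloading. In this paper, we analyze arbitrary causal feedback around a uniform quantizer whose input is bounded but has an unknown spectrum. Let $T$ be the headroom of the quantizer, in half quantization intervals. We show that, under a vanishing mean squared overload, the smallest distortion decays with the oversampling ratio $\lambda$ as $\nu^{-\lambda}$, where $\nu\sim 6T^2/(\pi\mathrm e)$ for white uniform rounding errors and $\nu\sim 2T^2/(\pi\mathrm e)$ for worst-case rounding errors. Here $\lambda\to\infty$ first, then $T\to\infty$, and the overload tends to zero last. We then forbid overloading and give a volume threshold below which every symmetric convex constraint on a sliding window of the error can be met. For $T>2$, it implies that the white-noise formula, with an explicit signal-to-noise ratio, bounds even the peak error at the output of any stable system. If, in addition, the input range covers one quantization interval, the threshold is sharp, and the best overload-free causal quantizer satisfies $\mathrm e^{-2}\le\nu/T^2\le 2/(\pi\mathrm e)+o(1)$. The exact constant in this last case remains open.

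## I. Introduction

A quantizer replaces each sample of a signal with one of finitely many levels. When its output drives a known system, only the part of the error that passes through the system matters. Error feedback exploits this fact. Past rounding errors are filtered and added to the input, which moves the error to frequencies where the system has little gain. ΔΣ modulators are of this form.

Optimal linear feedback filters have been derived under a white-noise model in [2] for a known input spectrum, and in [1], [3] for an unknown one. Ohno et al. [1] showed that the minimum mean squared error (MSE) solves a one-parameter equation and decays as $\nu^{-\lambda}$. Here $\lambda$ is the oversampling ratio and $\nu-1$ is the signal-to-noise ratio of the static quantizer. This ratio is set through a loading factor chosen by the designer, and the error caused by overloading is neglected. In [3], extra bits are spent to make overloading improbable for Gaussian inputs. These analyses do not determine the largest $\nu$ that a given number of levels can support.

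Deterministic analyses exclude overloading by bounding the $\ell^1$ norm of the feedback filter. In this way, one-bit modulators with an error of $O(2^{-r\lambda})$ were constructed in [4], and $r\approx0.102$ was reached in [5] for small inputs. A counting bound on $r$ was proved in [6]; it does not use causality. Optimal causal quantizers have been identified for a class of shaping filters in [7].

In this paper, we allow any causal feedback and assume only a bound on the input amplitude. Our main result, Theorem 3, determines $\nu$ at high resolution when the mean squared overload is required to vanish. A quantizer with a headroom of $T$ half intervals has a counting bound of $\log_2T$ bits per sample. As $\lambda\to\infty$, then $T\to\infty$, and then the overload tends to zero, the best feedback loses exactly
$$\tfrac12\log_2\frac{\pi\mathrm e}{6}\approx0.255\quad\text{or}\quad\tfrac12\log_2\frac{\pi\mathrm e}{2}\approx1.047$$
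bits per sample against this bound. The first value holds for white uniform rounding errors and the second for worst-case ones. The first is the classical loss of entropy-coded scalar quantization [8]. Thus, a nonlinear feedback attains it with a limited range in place of an entropy coder, and no feedback does better.

We also treat quantizers that never overload. Theorem 1 gives a sufficient volume condition for meeting any symmetric convex constraint on a sliding window of the error. It is sharp when $T>2$ and the input range covers one quantization interval. Theorem 2 deduces that the formula of [1] holds, up to a constant factor in $\nu$ and a scale factor, for the worst-case error of such quantizers. At high resolution, their loss lies between about $1.047$ and $1.443$ bits per sample. Our converse results concern causal quantizers that accept all bounded inputs. They do not apply to quantizers with look-ahead, or to those that accept only bandlimited inputs.

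Several ideas come from elsewhere. The backward construction of convex sets recalls Banaszczyk's method [9] and the classical estimates for boxes in convex bodies [10]. The Neumann series in Appendix D follows an idea of Meyers [11]. A related high-dimensional control limit, for independent random vectors, is studied in [12].

## II. Quantizer with Nonlinear Error Feedback

We normalize the quantization interval to $2$. The $M$ levels, $M\ge2$, are
$$\mathcal A_M=\{-(M-1),-(M-3),\dots,M-1\}.$$
Signals vanish at negative times. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$.

**Assumption 1.** The input is an arbitrary sequence with $|x_k|\le A$, where $0<A\le M$.

We call $T=M+1-A$ the *headroom*. A *causal $M$-level quantizer* is any rule that selects $v_k\in\mathcal A_M$ from $x_0,\dots,x_k$. Its error is $e=v-x$.

Let $Q$ round to the nearest point of the infinite grid $M-1+2\mathbb Z$. A *feedback law* is a sequence of Borel functions $c_k$ that defines
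$$u_k=x_k+c_k(w_0,\dots,w_{k-1}),\qquad v_k=Q(u_k),\qquad w_k=v_k-u_k .$$
Then
$$e_k=c_k(w_0,\dots,w_{k-1})+w_k,\qquad |w_k|\le1. \tag{1}$$
A linear law gives $e=R[\mathrm z]w$, as in [1]. If $|e_k|<T$, then $|v_k|<M+1$, so that $v_k\in\mathcal A_M$ and no overload occurs.

Conversely, feedback laws are no restriction once the input range covers one interval. The next lemma is in the spirit of the separation result in [7] (see Appendix A for proof).

**Lemma 1.** Let $A\ge1$, and let $K\subset\mathbb R^n$ be closed and convex. Suppose that a causal $M$-level quantizer keeps its first $n$ errors in $K$ for every input. Then some feedback law keeps them in $K\cap[-T,T]^n$ for every $w\in[-1,1]^n$, and this set has volume at least $2^n$.

The output passes through a system $P[\mathrm z]$ with amplitude response $p(\omega)$.

**Assumption 2.** The function $p\ge0$ is even, bounded and Riemann integrable on $[-\pi,\pi]$, and $\|p\|^2=\frac1{2\pi}\int p^2\,d\omega>0$.

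The energy that the first $n$ errors produce at the output is
$$\|e\|_{p,n}^2=\frac1{2\pi}\int_{-\pi}^{\pi}p^2(\omega)\Big|\sum_{k=0}^{n-1}e_k\mathrm e^{-\mathrm ik\omega}\Big|^2d\omega .$$
We define the optimal MSE and the optimal squared peak error by
$$D=\inf\,\limsup_{n\to\infty}\,\sup_x\frac1n\|e\|^2_{p,n},\qquad D_{\rm peak}=\inf\,\sup_x\,\sup_k\,(P[\mathrm z]e)_k^2 .$$
The infima run over causal $M$-level quantizers. The second is used only when $P[\mathrm z]$ has an absolutely summable impulse response.

For $\nu>1$, let $\alpha(\nu)$ be the positive solution of
$$\frac1{2\pi}\int_{-\pi}^{\pi}\ln\Big(1+\frac{p^2(\omega)}{\alpha}\Big)d\omega=\ln\nu. \tag{2}$$
It is shown in [1] that $\alpha(\nu)$ is the minimum MSE of the linear white-noise model for an input of unit variance.

## III. Noise Shaping without Overloading

A *specification* is a closed convex set $C=-C\subset\mathbb R^m$ with $0$ in its interior. A sequence *meets* $C$ if every window of $m$ consecutive entries lies in $C$. Let $K_n$ be the set of vectors in $[-T,T]^n$ that meet $C$. The *rate* of $C$ is
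$$\mathcal R(C)=\liminf_{n\to\infty}\frac1n\ln\frac{(2T)^n}{\operatorname{vol}K_n}.$$
We compare it with
$$I(T)=\sup_{\theta>0}\,[-\theta-\ln g(\theta)],\qquad g(\theta)=\frac1T\int_0^T\mathrm e^{-\theta s}ds .$$
We have $I(T)>0$ exactly when $T>2$. The choice $\theta=1$ gives $I(T)\ge\ln T-1$. The following is proved in Appendix B.

**Theorem 1.**

1. If $\mathcal R(C)<I(T)$, there is a time-invariant feedback law with finite memory for which $e$ meets $C$ and $|e_k|<T$, for all $k$ and all $w$ with $|w_k|\le1$.
2. Let $A\ge1$ and $T>2$. For every $\varepsilon>0$, there is a specification with $\mathcal R(C)\le I(T)+\varepsilon$ that no causal $M$-level quantizer meets for all inputs.
3. Let $A\ge1$. If a causal $M$-level quantizer meets $C$ for all inputs, then $\mathcal R(C)\le\ln T$.

Thus, for $A\ge1$, volume decides which specifications can be met, to within one nat per sample. Applying this to $P[\mathrm z]$ gives the next result (see Appendix C).

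**Theorem 2.** Let $T>2$ and $\nu_0=\mathrm e^{2I(T)}$, so that $\nu_0\ge T^2/\mathrm e^2$. Then
$$D\le T^2\alpha(\nu_0).$$
If the impulse response of $P[\mathrm z]$ is absolutely summable, then also $D_{\rm peak}\le T^2\alpha(\nu_0)$. If $A\ge1$, then $D\ge(\nu-T^2)\alpha(\nu)$ for every $\nu>T^2$, and in particular
$$T^2\alpha(2T^2)\le D\le T^2\alpha(\nu_0). \tag{3}$$

The constants in (3) do not depend on the system. The upper bounds include one-bit quantizers with any $A<1$.

## IV. Rate-Distortion Analysis

As in [1], oversampling by $\lambda$ replaces $p$ with
$$p_\lambda(\omega)=\begin{cases}p(\lambda\omega),&|\omega|\le\pi/\lambda,\\0,&\pi/\lambda<|\omega|\le\pi.\end{cases}$$
A change of variables in (2) replaces $\alpha(\nu)$ with $\alpha(\nu^\lambda)$, and Jensen's inequality gives $\alpha(\nu^\lambda)\le\|p\|^2/(\nu^\lambda-1)$. Hence Theorem 2 yields
$$D\le\frac{T^2\|p\|^2}{\nu_0^\lambda-1}. \tag{4}$$

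To find the best exponent, we study (1) under two models.

- In the *white-noise model*, the $w_k$ are independent and uniform on $[-1,1]$, as they are under subtractive dither. We write $\langle\cdot\rangle$ for the expectation and set $\sigma^2=1/3$.
- In the *worst-case model*, $w$ is arbitrary with $|w_k|\le1$. We write $\langle\cdot\rangle$ for the supremum over $w$ and set $\sigma^2=1$.

As in [1], the quantizer is treated as unsaturated, but we now limit the overload explicitly:
$$\limsup_{n\to\infty}\frac1n\Big\langle\sum_{k<n}(|e_k|-T)_+^2\Big\rangle\le\eta T^2. \tag{5}$$
In particular, at most a fraction $\eta/\delta^2$ of the errors exceed $(1+\delta)T$ in modulus. Let $D_\eta(T,\lambda)$ be the infimum of $\limsup_n n^{-1}\langle\|e\|^2_{p_\lambda,n}\rangle$ over all feedback laws satisfying (5). Let $E^+_\eta(T)$ and $E^-_\eta(T)$ be the upper and lower limits of $-\lambda^{-1}\ln D_\eta(T,\lambda)$ as $\lambda\to\infty$. They play the role of $\ln\nu$.

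Our main result is proved in Appendix D.

**Theorem 3.** Suppose that $p>0$ almost everywhere. In each of the two models, and for both choices of sign,
$$\lim_{\eta\downarrow0}\,\limsup_{T\to\infty}\Big|E_\eta^{\pm}(T)-\ln\frac{2T^2}{\pi\mathrm e\,\sigma^2}\Big|=0. \tag{6}$$

If $e$ is Gaussian, as is customarily assumed for linear laws, then (5) forces its variance to be $o(T^2)$ as $\eta\to0$. Theorem 3 shows that nonlinear laws avoid this trade-off: the constant stays positive when the overload vanishes.

The converse part of Theorem 3 holds on every finite horizon. Together with Lemma 1 and (4), it gives the following.

**Theorem 4.** Suppose that $p>0$ almost everywhere, $A\ge1$ and $T>2$. Let $E^\pm$ be the upper and lower limits of $-\lambda^{-1}\ln D$, where $D$ is the optimal MSE of causal $M$-level quantizers for $p_\lambda$. Then, as $T\to\infty$,
$$\ln\frac{T^2}{\mathrm e^2}\le E^-\le E^+\le\ln\frac{2T^2}{\pi\mathrm e}+o(1).$$

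It is asked in [1] whether oversampling helps when the number of bits per unit time is fixed. For $M=2^b$ and $A\ge1$, we have $T\le2^b$. At high resolution and large $\lambda$, Theorem 4 therefore allows at most $b-1.047+o(1)$ bits of root-mean-square accuracy for every $b$ bits spent. In this regime, each added sample wastes more than one bit.

## V. Design of the Feedback Laws

Both constructions first solve an easier problem on a block of length $n$. In that problem, the $j$th rounding error enters with a weight $s_j$ that we may choose. The weights are selected backward in time so as to preserve a volume.

We then start a copy of the block law at every time instant and average the copies. Each rounding error now has the same total weight, and convexity preserves the constraints. For Theorem 1, the result is a nonlinear finite impulse response filter.

The two constructions differ in the volume lost at each step. For a general convex set, the loss can be a factor $\mathrm e$. For Theorem 3, we replace the range limit with a smooth penalty and show that the cost-to-go is nearly quadratic in the current sample, in every state. The loss is then that of a Gaussian profile. We do not address the computational cost of either law.

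## VI. Numerical Examples

Let $M=2$, and consider a stable system with $p\le1$ that vanishes outside a set of measure $2\pi/\lambda$. By (2) and Theorem 2, the peak error is $O(2^{-r\lambda})$ with $r=I(3-A)/\ln2$. For $A=0.05$, taking $\theta T=2.07$ gives $r>0.23$, compared with $0.102$ for the low-pass case in [5]. As $A\to0$, the value of $r$ tends to $0.249$.

The table evaluates the high-resolution constants for $1\le A=o(M)$, so that $T\sim M$. The loss is $\frac12\log_2(M^2/\nu)$.

| Setting | $\nu/M^2$ | Loss (bits per sample) |
|---|---|---|
| Linear filter, white noise, loading factor 4 [1] | 0.188 | 1.208 |
| Optimal law, white noise, vanishing overload | 0.703 | 0.255 |
| Optimal law, worst case, vanishing overload | 0.234 | 1.047 |
| Optimal quantizer, worst case, no overload | 0.135 to 0.234 | 1.047 to 1.443 |

## VII. Conclusions

We have determined the high-resolution exponent of oversampled quantizers with arbitrary error feedback and vanishing overload. We have also given a sharp volume threshold for overload-free noise shaping, which extends the white-noise formula to worst-case errors. We have not determined the exact exponent when overloading is forbidden: Theorem 4 leaves a gap of $0.40$ bit per sample.

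## Appendix A: Proof of Lemma 1

In the appendices, finite vectors are indexed from $1$.

The errors are bounded, so we may assume that $K$ is compact. Put $K^n=K$ and
$$K^{j-1}=\{y\in\mathbb R^{j-1}:\ (y,c-1),(y,c+1)\in K^j\text{ for some }|c|\le T-1\}.$$
These sets are compact and convex. We show by backward induction that every error prefix of length $j$ produced by the quantizer lies in $K^j$.

Fix $j-1$ inputs, with error prefix $y$. By the induction hypothesis, the fiber $[t_1,t_2]$ of $K^j$ over $y$ contains $v(x)-x$ for every next input $x\in[-A,A]$. As $A\ge1$, it meets every coset of $2\mathbb Z$, so $t_2-t_1\ge2$. The inputs $\pm A$ give $t_1\le T-2$ and $t_2\ge2-T$. Hence $[t_1+1,t_2-1]$ meets $[1-T,T-1]$, and $y\in K^{j-1}$.

In particular, $K^0$ is nonempty. Choosing the midpoint of the admissible values of $c$ at each step gives the law. The fiber of $K^j\cap[-T,T]^j$ over each point of $K^{j-1}\cap[-T,T]^{j-1}$ has length at least $2$, which gives the volume bound. ∎

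## Appendix B: Proof of Theorem 1

**Lemma 2.** Let $K=-K\subset[-T,T]^n$ be compact and convex with positive volume, and let $\theta>0$. There are weights $s_j\in[0,T]$ and Borel functions $c_j$ with $c_j(0)=0$ such that the vector with entries $c_j(w_1,\dots,w_{j-1})+s_jw_j$ lies in $K$ for every $w\in[-1,1]^n$, and
$$\theta\sum_js_j\ge\ln\frac{\operatorname{vol}K}{(2T)^n}-n\ln g(\theta). \tag{7}$$

*Proof.* Put $K^n=K$. Given $K^j$, let $K^j(s)$ be the set of $y\in\mathbb R^{j-1}$ whose fiber in $K^j$ is nonempty and has length at least $2s$. This set is compact, convex and symmetric. A nonempty set in dimension zero has volume $1$. By Fubini's theorem,
$$\operatorname{vol}K^j=2\int_0^T\operatorname{vol}K^j(s)\,ds .$$
Hence some $s_j\in[0,T]$ satisfies
$$\operatorname{vol}K^j(s_j)\ge\frac{\mathrm e^{-\theta s_j}}{2Tg(\theta)}\operatorname{vol}K^j .$$
Put $K^{j-1}=K^j(s_j)$. Multiplying these inequalities gives (7).

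Let $c_j$ be the midpoint of the fiber of $K^j$ over the first $j-1$ entries. The first $j$ entries then lie in $K^j$, and symmetry gives $c_j(0)=0$. ∎

*Part 1.* Choose $\theta>0$ and $\varepsilon\in(0,1)$ with
$$\mathcal R(C)-\ln(1-\varepsilon)<-\theta-\ln g(\theta).$$
Choose an integer $N$ with $[-mT/N,mT/N]^m\subset\varepsilon C$. Multiply the $j$th entry of each vector in $K_n$ by
$$\chi_j=(1-\varepsilon)\min\{1,\ j/N,\ (n+1-j)/N\},$$
and call the resulting set $K$.

Every vector of $K$ meets $C$ even after extension by zeros on both sides. Indeed, a window inside $[1,n]$ lies in $(1-\varepsilon)C+\varepsilon C=C$, and any other window lies in $\varepsilon C$. Moreover, $\operatorname{vol}K\ge(1-\varepsilon)^nN^{-2N}\operatorname{vol}K_n$. Thus, for a suitable large $n$, Lemma 2 gives $S:=\sum_js_j>n+m$.

For each $o\in\mathbb Z$, apply the block law to $w_{o+1},\dots,w_{o+n}$. Place its output at times $o+1,\dots,o+n$ and extend it by zeros to a sequence $e^{[o]}$. This sequence vanishes at negative times because $c_j(0)=0$. The sum $e=S^{-1}\sum_oe^{[o]}$ satisfies
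$$e_k=w_k+\frac1S\sum_{j=1}^nc_j(w_{k-j+1},\dots,w_{k-1}),$$
which is a time-invariant law of the form (1).

Group the indices $o$ by their residues modulo $n+m$. Within a group, the blocks are separated by $m$ zeros, so their sum meets $C$ and is bounded by $T$. The sequence $e$ is the average of these $n+m$ sums, multiplied by $(n+m)/S<1$. Part 1 follows.

*Part 2.* Let $\xi_i$ be independent and uniform on $[-T,T]$. By Cramér's theorem [13] and the continuity of its rate function at $1$, there are $\tau\in(0,1)$ and $\ell$ with
$$\Pr\{|\xi_1|+\dots+|\xi_\ell|\le\tau\ell\}\ge\mathrm e^{-\ell(I(T)+\varepsilon)}.$$
Choose $m$ with $\tau(m+2\ell)<m$, and let $C=\{y\in\mathbb R^m:\sum|y_i|\le\tau(m+2\ell)\}$. Every concatenation of blocks from the above event meets $C$, so $\mathcal R(C)\le I(T)+\varepsilon$. However, some constant input in $[-1,1]$ lies midway between two grid points. It forces $|e_k|\ge1$ for all $k\ge0$, which violates $C$.

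*Part 3.* Lemma 1 gives $\operatorname{vol}K_n\ge2^n$. ∎

## Appendix C: Proof of Theorem 2

Fix $\alpha>\alpha(\nu_0)$. Let $P'$ be a real finite impulse response filter with
$$\frac1{4\pi}\int_{-\pi}^\pi\ln(1+|P'|^2/\alpha)\,d\omega<I(T), \tag{8}$$
and consider the specification $|(P'e)_k|\le T\sqrt\alpha$.

Vaaler's theorem [14] states that every $n$-dimensional central section of a cube $[-1,1]^N$ has volume at least $2^n$. Thus, for a matrix $\Lambda$ with $n$ independent columns,
$$\operatorname{vol}\{e:\|\Lambda e\|_\infty\le1\}\ge2^n\det(\Lambda^{\mathsf T}\Lambda)^{-1/2}.$$
Let $\Lambda$ stack the identity divided by $T$ and the full convolution matrix of $P'/(T\sqrt\alpha)$. Then $T^2\Lambda^{\mathsf T}\Lambda$ is the Toeplitz matrix with symbol $1+|P'|^2/\alpha$. By Szegő's limit theorem [15], the rate of the specification is at most the left side of (8). Theorem 1 therefore gives an overload-free law that meets it.

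To bound $D_{\rm peak}$, take for $P'$ a long truncation of $P$. Then (8) holds, and the peak error is at most $T\sqrt\alpha+T\|P-P'\|_{\ell^1}$.

To bound $D$, use Riemann integrability and the Fejér–Riesz theorem to choose $P'$ with $|P'|^2\ge p^2$ and (8). Then $\|e\|^2_{p,n}\le nT^2\alpha+O(1)$. Letting $\alpha\downarrow\alpha(\nu_0)$ proves both upper bounds.

For the lower bound, let $\rho(\zeta)=\sum_{k\ge0}\rho_k\zeta^k$ be the outer (minimum-phase) function with $\rho_0>0$ and $|\rho|^{-2}=1+\beta p^2$ on the unit circle. Let $R=(\rho_{k-l})$ be its $n\times n$ lower triangular Toeplitz matrix. Division by $\rho$ and Parseval's identity give
$$|R^{-1}e|^2\le|e|^2+\beta\|e\|_{p,n}^2. \tag{9}$$
For $\beta=1/\alpha(\nu)$, we have $\rho_0^{-2}=\nu$.

Given a quantizer, put $D_n=\sup_xn^{-1}\|e\|^2_{p,n}$ and apply Lemma 1 to $\{e:\|e\|_{p,n}^2\le nD_n\}$. For the resulting law, $(R^{-1}e)_j$ equals $\sqrt\nu\,w_j$ plus a function of the past. Successive choices of $w_j=\pm1$ make its square at least $\nu$. Then (9) gives $\nu\le T^2+D_n/\alpha(\nu)$. ∎

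## Appendix D: Proof of Theorems 3 and 4

### 1. A family of filters

For each $r>0$ and all large $\lambda$, we shall use an outer function $\rho$ with real coefficients, $\rho_0>0$ and $|\rho|\le1$, such that
$$-\ln|\rho(\mathrm e^{\mathrm i\omega})|\,\frac{d\omega}{2\pi}\ \longrightarrow\ r\,\delta_0\quad\text{weakly as }\lambda\to\infty. \tag{10}$$
We say that a statement holds *eventually* if it holds for all large $r$ and, given $r$, for all large $\lambda$. Both thresholds must be independent of the block length $n$ and of all indices, states and weights.

By the integral formula for outer functions, $\rho$ converges in the disc to
$$B_r(\zeta)=\exp\Big(-r\,\frac{1+\zeta}{1-\zeta}\Big).$$
Since $\|\rho\|_2\le1=\|B_r\|_2$, it also converges in $L^2$ of the circle. In particular, $\rho_0\to\mathrm e^{-r}$ and $\|\rho\|_2\to1$.

Let $R$ be the Toeplitz matrix of $\rho$ as above; it has norm at most $1$. Let $1_{>m}$ be the projection on the coordinates after $m$, and put $\Pi_m=R\,1_{>m}R^{\mathsf T}$.

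**Lemma 3.** For each $\varepsilon>0$, there is an integer $L$ such that eventually $\max_k|\rho_k|\le\varepsilon$ and, for all $m$ and $k$,
$$\sum_l\Pi_m(k,l)^2\min\{1,|k-l|/L\}^2\le\varepsilon^2. \tag{11}$$

*Proof.* Let $S_q$ be the projection on Fourier indices at most $q$. For $0<\omega<2\pi$, we have $B_r=\exp(-\mathrm ir\cot(\omega/2))$. Its phase has derivative $r\tau(\omega)$, where $\tau=1/(2\sin^2(\omega/2))$. We claim that
$$\sup_q\big\|S_qB_r-1_{\{r\tau<q\}}B_r\big\|_2\to0\qquad(r\to\infty). \tag{12}$$

Both terms vanish for $q<0$, so it suffices to consider sequences along which $q/r\to t\in[0,\infty]$. Approximate the indicators of $\{\tau<t\}$ and $\{\tau>t\}$ in $L^2$ by smooth functions $\chi_-$ and $\chi_+$ with compact supports in these sets. For large $r$, we have $|r\tau-k|\ge c(r+|k|)$ on the support of $\chi_-$ when $k>q$, and on the support of $\chi_+$ when $k\le q$.

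One integration by parts bounds the corresponding Fourier coefficients of $\chi_\mp B_r$ by $O(1/(r+|k|))$. Their squares sum to $O(1/r)$. Hence $(1-S_q)(\chi_-B_r)\to0$ and $S_q(\chi_+B_r)\to0$. As the level sets of $\tau$ have measure zero, (12) follows.

Comparing (12) for $q$ and $q-1$ shows that the largest coefficient of $B_r$ tends to zero. The same therefore holds eventually for $\rho$.

Next, (12) shows that $B_r\overline{S_qB_r}$ approaches, uniformly in $q$, the set $\{1_{\{\tau<t\}}:0\le t\le\infty\}$. This set is compact in $L^2$. For fixed $r$,
$$\|\rho\,\overline{S_q\rho}-B_r\overline{S_qB_r}\|_2\le\|\rho-B_r\|_2+\|(\rho-B_r)S_qB_r\|_2 .$$
The right side tends to zero uniformly in $q$ as $\lambda\to\infty$. Indeed, $\rho-B_r$ is bounded and tends to zero in measure, and $\{S_qB_r\}_q$ is relatively compact.

Finally, $\Pi_m(k,l)$ is the Fourier coefficient of index $l-k$ of $\rho\,\overline{S_{k-m-1}\rho}$. The seminorm $\big(\sum_d|\hat f(d)|^2\min\{1,|d|/L\}^2\big)^{1/2}$ is at most $\|f\|_2$. As $L\to\infty$, it tends to zero uniformly on compact sets. This proves (11). ∎

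### 2. The cost-to-go is nearly quadratic

Fix $h\ge2$ and put $a=h^{-4}$. Let $V$ be the even $C^2$ function with $V(0)=0$ whose second derivative equals $a$ on $[0,h]$, is affine on $[h,h+1]$, and equals $1$ beyond. Then
$$\tfrac12(|t|-h-1)_+^2\le V(t)\le h^{-2}+(|t|-h)_+^2. \tag{13}$$
The integral $\Gamma=\int\mathrm e^{-V}$ satisfies $\Gamma/(2h)\to1$ as $h\to\infty$.

Put $U(t)=t^2/2-V(t)$. Then $0\le U''\le1-a$, and $U''$ is 1-Lipschitz. For $z\in\mathbb R^n$, define
$$F(z)=\tfrac12|z|^2-\sum_kU((Rz)_k)=\sum_kV((Rz)_k)+\tfrac12(|z|^2-|Rz|^2). \tag{14}$$
The Hessian of $F$ has its spectrum in $[a,1]$, and $F(z)\ge a|z|^2/2$.

In expectations $\mathbb E$ over $w$, the $w_j$ are independent. They are uniform on $[-1,1]$ in the white-noise model and uniform on $\{-1,1\}$ in the worst-case model. Thus $\mathbb Ew_j^2=\sigma^2$ in both. Given weights $s_j\in[0,2h^2]$, set
$$J_n=F,\qquad J_{j-1}(y)=\min_c\mathbb E\,J_j(y,c+s_jw_j).$$
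By induction and the implicit function theorem, $J_j$ is even and $C^2$, its Hessian has spectrum in $[a,1]$, and the minimizer is a $C^1$ function of $y$. By dynamic programming, $J_0$ is the minimum of $\mathbb EF(z)$ over all $z$ for which $z_j-s_jw_j$ depends only on $w_1,\dots,w_{j-1}$.

Let $\kappa_j$ be the second derivative of $J_j$ in its last variable.

**Lemma 4.** For every $\delta>0$, eventually
$$|\kappa_j(y)-\kappa_j(y')|\le\delta\,(1+|y-y'|)\qquad\text{for all }y,y'\in\mathbb R^j. \tag{15}$$

*Proof.* For a random vector $f$, let $\|f\|_{p,q}=(\mathbb E\|f\|_{\ell^q}^p)^{1/p}$. Let $\mathcal P$ be the space of square-integrable random vectors $X$ such that $X_i=0$ for $i\le j$, and $X_i$ depends only on $w_{j+1},\dots,w_{i-1}$ for $i>j$. Let $\mathcal E$ be the orthogonal projection on $\mathcal P$.

*Step 1: the response of the optimal trajectory.* Let $Y(y)\in\mathbb R^n$ be the optimal random continuation of $y$. Optimality gives $\mathcal E\nabla F(Y)=0$. The Hessian of $F$ at $Y$ is $H=\mathrm{Id}-R^{\mathsf T}WR$, where $W$ is diagonal with entries $U''((RY)_k)$.

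Differentiate in a direction $\xi\in\mathbb R^j$, extended by zeros. The derivative $X=\partial_\xi Y$ satisfies $X\in\xi+\mathcal P$ and $\mathcal EHX=0$. Therefore
$$\partial_\xi^2J_j(y)=\mathbb E\,X^{\mathsf T}HX=\min_{X'\in\xi+\mathcal P}\mathbb E\,X'^{\mathsf T}HX'. \tag{16}$$
In particular, $a\|X\|_{2,2}^2\le|\xi|^2$. Writing $W'$ for the matrix associated with $y'$, we obtain
$$\mathbb E\sum_k(W_{kk}-W'_{kk})^2\le|y-y'|^2/a. \tag{17}$$

Now let $\xi$ be the $j$th unit vector, and put $f=RX$ and $\Pi=R\mathcal ER^{\mathsf T}$. The equation $\mathcal EHX=0$ gives $f=R\xi+\Pi Wf$. Hence
$$f=\sum_{i\ge0}f^{(i)},\qquad f^{(i)}=(\Pi W)^iR\xi,\qquad\|f^{(i)}\|_{2,2}\le(1-a)^i. \tag{18}$$

*Step 2: each $f^{(i)}$ is spread out.* For a random vector $\varphi$, let $\Delta_j\varphi=\mathbb E\varphi$. For $m>j$, let $\Delta_m\varphi$ be its martingale differences with respect to $w_{j+1},\dots,w_n$. Then
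$$\Pi\varphi=\sum_{m\ge j}\Pi_m\Delta_m\varphi .$$
Burkholder's inequality [16] states that a martingale with values in a Hilbert space and its square function have $L^4$ norms within a factor $3$ of each other. Since $\|\Pi_m\|\le1$, it gives
$$\|\Pi\varphi\|_{4,2}\le9\|\varphi\|_{4,2}. \tag{19}$$

Take $\varepsilon$ and $L$ from Lemma 3. Split $\Pi_m=\Pi_m'+\Pi_m''$, where $\Pi_m'(k,l)=\Pi_m(k,l)(1-|k-l|/L)_+$, and split $\Pi=\Pi'+\Pi''$ accordingly. The multiplier $(1-|k-l|/L)_+$ is positive semidefinite with unit diagonal. So $0\le\Pi_m'\le\mathrm{Id}$ and $\|\Pi_m''\|\le1$.

The matrices $\Pi_m'$ have fewer than $2L$ nonzero diagonals, with entries of modulus at most $1$. Applying Burkholder's inequality to each scalar martingale gives $\|\Pi'\varphi\|_{4,4}\le18L\|\varphi\|_{4,4}$.

For the other part, put $d_m=\Pi_m''\Delta_m\varphi$. Then $|d_m|\le|\Delta_m\varphi|$, and (11) gives $|d_{m,k}|\le\varepsilon|\Delta_m\varphi|$. Thus
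$$\|\Pi''\varphi\|_{4,4}^4\le3^4\,\mathbb E\sum_k\Big(\sum_md_{m,k}^2\Big)^2\le3^4\varepsilon^2\,\mathbb E\Big(\sum_m|\Delta_m\varphi|^2\Big)^2\le3^8\varepsilon^2\|\varphi\|_{4,2}^4 .$$

Multiplication by $W$ increases none of these norms. With (19), we find that eventually
$$\|f^{(i+1)}\|_{4,4}\le18L\|f^{(i)}\|_{4,4}+9^{i+1}\sqrt\varepsilon. \tag{20}$$
Also, $\|f^{(0)}\|_{4,4}^4\le\max_k\rho_k^2$. We now use induction on $i$, choosing first $\varepsilon$ and $L$ in (20), and then making $\|f^{(i)}\|_{4,4}$ small. It follows that, for each fixed $i$, $\|f^{(i)}\|_{4,4}$ is eventually smaller than any given positive number.

*Step 3: comparison of two states.* Let $\tilde f$ be the sum of the first $N$ terms of (18). Use $X$ as a competitor in (16) at $y'$. By (17) and the Cauchy–Schwarz inequality,
$$\kappa_j(y')-\kappa_j(y)\le\mathbb E\sum_k|W_{kk}-W'_{kk}|f_k^2\le\frac{2|y-y'|}{\sqrt a}\|\tilde f\|_{4,4}^2+\frac{2(1-a)^{2N}}{a^2}.$$
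Choose $N$ to make the last term at most $\delta$, and apply Step 2. Exchanging $y$ and $y'$ completes the proof. ∎

### 3. Comparison with a volume

From here on, $\delta$ is small and the constants in $O(\delta)$ depend only on $h$. Put $Z_j=\int_{\mathbb R^j}\mathrm e^{-J_j}$, so that $Z_0=\mathrm e^{-J_0}$. Let $t_j(y)$ be the minimizer of $J_j(y,\cdot)$.

**Lemma 5.** Suppose that (15) holds for all choices of the weights. Then, for all weights in $(0,2h^2]$,
$$J_0\ge\sum_j\ln(\sqrt{2\pi\mathrm e}\,\sigma s_j)-\ln Z_n-O(\delta)n. \tag{21}$$
For some weights with $1\le\sigma s_j\le h^2$, the two sides of (21) differ by $O(\delta)n$. Moreover, the block law $z_j=t_j(z_1,\dots,z_{j-1})+s_jw_j$ satisfies $\langle F(z)\rangle\le J_0+O(\delta)n$.

*Proof.* Fix $y\in\mathbb R^{j-1}$. Put $\phi(t)=J_j(y,t_j(y)+t)$ and $\kappa(y)=\phi''(0)$. By (15),
$$|\phi(t)-\phi(0)-\kappa(y)t^2/2|\le\delta(t^2+|t|^3).$$
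Also, $\phi(t)-\phi(0)\ge at^2/2$, and the minimizer of $\mathbb E\phi(c+s_jw_j)$ satisfies $|c|\le s_j$. Consequently,
$$\int\mathrm e^{-\phi}=\mathrm e^{-\phi(0)+O(\delta)}\sqrt{2\pi/\kappa(y)},\qquad J_{j-1}(y)=\phi(0)+\tfrac12\kappa(y)\sigma^2s_j^2+O(\delta).$$
In both models, the same expansion gives $\langle\phi(s_jw_j)\rangle\le J_{j-1}(y)+O(\delta)$. Summing over $j$ proves the last assertion.

Let $\psi(u)=\sqrt u\,\mathrm e^{(1-u)/2}$, and let $\mu_j$ be the probability measure with density $\mathrm e^{-J_j(y,t)}/Z_j$. Combining the two displayed formulas and integrating over $y$ gives
$$\sqrt{2\pi\mathrm e}\,\sigma s_jZ_{j-1}=\mathrm e^{O(\delta)}Z_j\int\psi(\kappa(y)\sigma^2s_j^2)\,d\mu_j. \tag{22}$$
Since $\psi\le\psi(1)=1$, multiplying over $j$ proves (21).

To approach equality, choose $s_n,s_{n-1},\dots,s_1$ in this order. The measure $\mu_j$ depends only on the weights already chosen. The function
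$$\tilde\kappa(z)=\inf_{z'}\,[\kappa_j(z')+\delta|z-z'|]$$
is $\delta$-Lipschitz, takes values in $[a,1]$, and is within $\delta$ of $\kappa_j$.

The Brascamp–Lieb inequality [17] states that, if the Hessian of $J$ is at least $a\,\mathrm{Id}$, a 1-Lipschitz function has variance at most $1/a$ under the density proportional to $\mathrm e^{-J}$. So $\tilde\kappa$ has variance at most $\delta^2/a$ about its mean $\bar\kappa$.

Furthermore, $|\kappa(y)-\kappa_j(y,t)|\le\delta(1+|t-t_j(y)|)$, and $|t-t_j(y)|$ has mean $O(1)$. Hence $\int|\kappa(y)-\bar\kappa|\,d\mu_j=O(\delta)$. With $s_j=1/(\sigma\sqrt{\bar\kappa})$, the integral in (22) is $1-O(\delta)$. ∎

**Lemma 6.** With $\Sigma=RR^{\mathsf T}$,
$$n\ln\Gamma-a^{-1}\operatorname{tr}(\mathrm{Id}-\Sigma)\le\ln Z_n\le n\ln\Gamma .$$

*Proof.* For a standard Gaussian vector $G$,
$$Z_n=(2\pi)^{n/2}\,\mathbb E\exp\sum_kU((\Sigma^{1/2}G)_k).$$
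The function $\exp\sum_kU(z_k)$ is convex. Adding an independent Gaussian vector with covariance $\mathrm{Id}-\Sigma$ therefore increases the expectation, and the result is $\Gamma^n$.

For the lower bound, let the $z_k$ be independent with density $\mathrm e^{-V}/\Gamma$. Jensen's inequality and the convexity of $U$ give
$$\ln\frac{Z_n}{\Gamma^n}\ge\mathbb E\sum_k\big[U((\Sigma^{1/2}z)_k)-U(z_k)\big]\ge-\mathbb E[z_1U'(z_1)]\operatorname{tr}(\mathrm{Id}-\Sigma^{1/2}).$$
Finally, $0\le\mathbb E[z_1U'(z_1)]\le\mathbb Ez_1^2\le1/a$ and $\Sigma^{1/2}\ge\Sigma$. ∎

### 4. Upper bound on the exponent

Fix $\varepsilon\in(0,1]$. Choose $h$ with $\ln(\Gamma/2h)+2h^{-2}\le\varepsilon/4$, and let $\eta\le h^{-4}$. Define $r$ and $\rho$ by
$$\sqrt{2\pi\mathrm e}\,\sigma\,\mathrm e^r=2T\mathrm e^{\varepsilon},\qquad|\rho|^{-2}=1+\mathrm e^{2r\lambda}p_\lambda^2 .$$
As $p>0$ almost everywhere, (10) follows by dominated convergence.

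For any feedback law, put $z=(h/T)R^{-1}e$. Then $z_j$ is a function of the past plus $sw_j$, where $s=h/(T\rho_0)$. As $\lambda\to\infty$, we have $\sqrt{2\pi\mathrm e}\,\sigma s\to2h\mathrm e^\varepsilon$, so that $s\le2h^2$ for large $\lambda$. Take $\delta$ small. Lemmas 4–6 give, eventually and for every $n$,
$$\frac1n\mathbb EF(z)\ge\frac{J_0}n\ge\varepsilon-\ln\frac{\Gamma}{2h}-\frac\varepsilon4\ge\frac\varepsilon2+2h^{-2}.$$
On the other hand, (9), (13) and (14) give
$$F(z)\le nh^{-2}+\frac{h^2}{T^2}\sum_k(|e_k|-T)_+^2+\frac{h^2}{2T^2}\mathrm e^{2r\lambda}\|e\|^2_{p_\lambda,n}. \tag{23}$$
Since $\mathbb E\le\langle\cdot\rangle$, condition (5) now implies $D_\eta(T,\lambda)\ge\varepsilon T^2h^{-2}\mathrm e^{-2r\lambda}$. For all large $T$, therefore,
$$E_\eta^+(T)\le2r=\ln\frac{2T^2}{\pi\mathrm e\,\sigma^2}+2\varepsilon. \tag{24}$$

For a causal $M$-level quantizer with $A\ge1$, Lemma 1 gives on each horizon a law with no larger worst-case distortion. For this law, the middle term of (23) is zero. Hence (24) holds for $E^+$ with $\sigma=1$. Together with (4), this proves Theorem 4.

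### 5. Lower bound on the exponent

Fix $\eta>0$ and $\varepsilon\in(0,1]$. Put $\Phi=\ln(\sqrt{2\pi\mathrm e}\,h^2)$, and choose $h$ so large that
$$\Gamma\ge2(h+1)\mathrm e^{-\varepsilon/3},\qquad9\Phi\le\eta(h+1)^2 .$$
Define $r$ by $\sqrt{2\pi\mathrm e}\,\sigma\,\mathrm e^r=2T\mathrm e^{-\varepsilon}$.

Let $\chi\ge0$ be smooth and even, with support in $(-2\pi,2\pi)$ and integral $2\pi$, such that $\chi\ge1-\varepsilon/r$ on $[-\pi,\pi]$. For $\lambda\ge2$, define $\rho$ by $\ln|\rho|=-r\lambda\chi(\lambda\omega)$. Then (10) holds, $\rho_0=\mathrm e^{-r}$, and the $\rho_k$ decay faster than any power of $k$. On the support of $p_\lambda$, we have $|\rho|\le\mathrm e^{-(r-\varepsilon)\lambda}$.

Take $\delta$ small, then $T$ large, then $\lambda$ large, and finally $n$ large. We have $n^{-1}\operatorname{tr}\Sigma\to\|\rho\|_2^2$ as $n\to\infty$, and this limit is close to $1$. Since $J_0\ge0$, Lemmas 5 and 6 give a block law with
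$$\frac1n\sum_j\ln(\sqrt{2\pi\mathrm e}\,\sigma s_j)\ge\ln\big(2(h+1)\big)-\varepsilon,\qquad\langle F(z)\rangle\le n\Phi. \tag{25}$$
The arithmetic mean $\bar s$ of the weights is at least their geometric mean. Hence
$$\rho_0\bar s\ge(h+1)/T. \tag{26}$$
We also take $n$ so large that $\big(\sum_{k>n}|\rho_k|\big)^2\le a/2$.

For $o=0,\dots,n-1$, apply the block law to consecutive blocks of $w$ that start at times congruent to $o$ modulo $n$. Call the resulting sequence $z^{(o)}$. It is bounded, and it vanishes at negative times because $t_j(0)=0$. Put
$$\bar z=\frac1n\sum_oz^{(o)},\qquad e=\frac{\rho*\bar z}{\rho_0\bar s}.$$
Then $e_k-w_k$ depends only on the past, so $e$ has the form (1).

*Overload.* On a block where $z^{(o)}$ equals the vector $z$, the sequence $\rho*z^{(o)}$ is the sum of three terms.

- The first is $Rz$.
- The second comes from the preceding block $z'$. Since $|\rho|\le1$, its squared norm is at most $|z'|^2-|Rz'|^2$.
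- The third comes from earlier blocks and involves only lags greater than $n$. By Young's inequality, its total energy is at most $\frac a2\sum|z|^2\le\sum F(z)$, where the sums run over blocks.

By (13) and (14), $\sum_k(|(Rz)_k|-h-1)_+^2+|z|^2-|Rz|^2\le2F(z)$. Using (25), we get, as $N\to\infty$,
$$\Big\langle\sum_{k<N}\big(|(\rho*z^{(o)})_k|-h-1\big)_+^2\Big\rangle\le9N\Phi+O(1).$$
The term $O(1)$ covers the incomplete blocks. By convexity, the same bound holds for $\bar z$. With (26) and $9\Phi\le\eta(h+1)^2$, this proves (5).

*Distortion.* Truncating $\rho*\bar z$ to $[0,N)$ differs from filtering the truncation of $\bar z$ by a sequence of energy $O(1)$. This holds because $\bar z$ is bounded and $\rho_k$ decays rapidly. Also, (25) and convexity give $\langle\sum_{k<N}\bar z_k^2\rangle\le2N\Phi/a+O(1)$. Therefore
$$D_\eta(T,\lambda)\le\frac{2\Phi\,T^2\sup p^2}{a(h+1)^2}\,\mathrm e^{-2(r-\varepsilon)\lambda}.$$
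The prefactor does not depend on $\lambda$. For all large $T$, we conclude that
$$E_\eta^-(T)\ge2r-2\varepsilon=\ln\frac{2T^2}{\pi\mathrm e\,\sigma^2}-4\varepsilon .$$
Together with (24), this proves (6). ∎
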